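# LR-GLM on a Line Segment: Short Proofs of Accuracy for Low-Rank Data Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian generalized linear models (GLMs) are costly to fit when covariates are numerous. LR-GLM, due to Trippe, Huggins, Agrawal and Broderick, lowers the cost by truncating the singular value decomposition of the design matrix. Its main accuracy theorem bounds the resulting shift in the posterior mode. We prove this theorem, with the same constants, by one chain of inequalities on the segment between the exact and approximate modes. The proof uses the monotone slopes of a concave function of one variable, a single scalar mean value step, and Cauchy–Schwarz. It needs no auxiliary lemma and no smoothness of the prior. We also reduce the companion bounds for Gaussian regression and for Wasserstein error to short matrix identities.

## 1. Introduction

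An analyst who compresses a dataset before fitting a model needs to know how far the estimated effects can move. Trippe et al. (2019) answer this question for Bayesian GLMs with a low-rank design. Their main accuracy result (their Theorem 5.2) bounds the movement of the maximum a posteriori (MAP) estimate in terms of the largest discarded singular value. They give companion bounds for conjugate regression (their Theorem 4.1) and for the Wasserstein error of the Laplace approximation (their Corollary 5.6).

The original arguments rest on two general tools. One is a perturbation lemma, proved by integrating the Hessian of the log posterior. The other is an inequality between Fisher and Wasserstein distances that comes from the study of Fokker–Planck equations.

This note proves the bounds without either tool. Our treatment has three features:

1. *Economy:* the main theorem follows from one-variable calculus in a single display.
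2. *Strength:* the constants are unchanged, non-smooth and constrained priors are covered, and the unspecified vector in the bound is located on a line segment.
3. *Self-containment:* no proof invokes a result from the papers we cite.

The Wasserstein bound needs one correction, which we identify and justify. We do not revisit the running-time or large-sample results.

## 2. Bayesian inference in GLMs

Let $X\in\mathbb R^{N\times D}$ have rows $x_n^\top$, and let $Y\in\mathbb R^N$ hold the responses. A prior density $p(\beta)$ and a real-valued mapping function $\phi$ determine the posterior

$$
\log p(\beta\mid X,Y)=\log p(\beta)+\sum_{n=1}^N\phi(y_n,x_n^\top\beta)+\text{const}. \tag{1}
$$

Each $\phi(y_n,\cdot)$ is taken to be twice differentiable, as the statement of the main theorem presupposes. For $A\in\mathbb R^N$, the vectors $\vec\phi'(Y,A)$ and $\vec\phi''(Y,A)$ list the first and second derivatives of $\phi(y_n,\cdot)$ at $A_n$.

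For $\alpha>0$, a density $q$ is *$\alpha$-strongly log concave* if $\log q(\beta)+\frac\alpha2\|\beta\|^2$ is concave, with the value $-\infty$ allowed. Unmarked norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

*Table 1. Main ingredients of the proofs, apart from norm inequalities.*

| Result | Trippe et al. (2019) | This note |
|---|---|---|
| Conjugate bound | Gradient estimate, perturbation lemma | Subtraction of two linear systems |
| Main theorem | Gradients in $\mathbb R^D$, $N$ Taylor expansions, perturbation lemma | Slopes on $[0,1]$, one mean value step |
| Wasserstein bound | Score estimate, Fisher–Wasserstein inequality | Hessian estimate, explicit coupling, one trace identity |

**Related work.** Comparing two optimizers through their first-order conditions is a classical strategy (Bonnans & Shapiro, 2000). Short general statements appear in Chaudhuri et al. (2011) and, allowing non-smooth objectives, in Wilson et al. (2020, Lemma 1). The first line of our main display is a one-dimensional form of their inequality, and we claim no novelty for it. The split of the error into two terms is due to Trippe et al.

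The shortest earlier route we know to the main theorem substitutes one of these lemmas into the original argument. That route still uses strong monotonicity of a multivariate gradient or subdifferential, a Taylor expansion for every observation, and algebra with complementary projections. Our proof keeps the strategy but restricts to a segment before differentiating. Every quantity to be estimated is then a scalar, and those steps reduce to two facts of one-variable calculus.

Dexter et al. (2023) also work along the line through two optimizers. They obtain a different bound for ridge-penalized models, expressed through the exact optimizer. Lacotte et al. (2019) use duality to analyze a corrected estimator, again with a ridge penalty. The original Wasserstein argument invokes Huggins et al. (2018, Theorem 5.2), which relies on Bolley et al. (2012).

## 3. LR-GLM

Fix $0<M<D$ and split the singular value decomposition as $X=\tilde X+E$, where

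$$
\tilde X=XUU^\top=V\operatorname{diag}(\lambda)U^\top,\qquad
E=X\bar U\bar U^\top=\bar V\operatorname{diag}(\bar\lambda)\bar U^\top .
$$

The matrix $[U,\bar U]$ is $D\times D$ and orthogonal. The singular values satisfy $\lambda_1\ge\dots\ge\lambda_M\ge\bar\lambda_1\ge\dots\ge\bar\lambda_{D-M}\ge0$, with zeros added if $N<D$. The columns of $[V,\bar V]$ that belong to nonzero singular values are orthonormal, and the others may be arbitrary. It follows that

$$
\|\tilde Xv\|\le\lambda_1\|U^\top v\|\le\lambda_1\|v\|,\qquad
\|Ev\|\le\bar\lambda_1\|\bar U^\top v\|\le\bar\lambda_1\|v\|,\qquad
E^\top\tilde X=0. \tag{2}
$$

The LR-GLM posterior $\tilde p(\beta\mid X,Y)$ is given by (1) with $\tilde X$ in place of $X$ and the prior unchanged.

## 4. Low-rank approximation in conjugate Gaussian regression

We begin with the Gaussian model, where the error has a closed form. The proofs for this section and the next are in the appendices.

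Let $Y\mid\beta\sim\mathcal N(X\beta,\tau^{-1}I)$ and $\beta\sim\mathcal N(0,\Sigma_\beta)$. Write $\mathcal N(\mu_N,\Sigma_N)$ and $\mathcal N(\tilde\mu_N,\tilde\Sigma_N)$ for the exact and LR-GLM posteriors.

**Theorem 4.1** (Trippe et al., Theorem 4.1). *The means satisfy*

$$
\|\tilde\mu_N-\mu_N\|\le
\frac{\bar\lambda_1\big(\bar\lambda_1\|\bar U^\top\tilde\mu_N\|+\|\bar V^\top Y\|\big)}{\|\tau\Sigma_\beta\|^{-1}+\bar\lambda_{D-M}^2}.
$$

*Moreover, $\Sigma_N^{-1}-\tilde\Sigma_N^{-1}=\tau(X^\top X-\tilde X^\top\tilde X)$, and this matrix has norm $\tau\bar\lambda_1^2$.*

The bound on the means comes from taking norms in the identity $\mu_N-\tilde\mu_N=\tau\Sigma_NE^\top(Y-E\tilde\mu_N)$.

## 5. Low-rank approximation in non-conjugate GLMs

### 5.1. Accuracy of the approximate MAP estimate

A general GLM has no closed-form mode, but the slopes of the two log posteriors can still be compared. This comparison gives the main theorem.

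**Theorem 5.1** (Non-asymptotic; Trippe et al., Theorem 5.2). *Let $p(\beta\mid X,Y)$ be $\alpha$-strongly log concave with maximizer $\bar\mu$, and let $\hat\mu$ be any maximizer of $\tilde p(\beta\mid X,Y)$. There is a point $A$ on the segment from $\tilde X\hat\mu$ to $X\hat\mu$ such that*

$$
\|\hat\mu-\bar\mu\|\le
\frac{\bar\lambda_1\big(\|\vec\phi'(Y,X\hat\mu)\|+\lambda_1\|\bar U^\top\hat\mu\|\,\|\vec\phi''(Y,A)\|_\infty\big)}{\alpha}. \tag{3}
$$

In particular, each $A_n$ lies between $x_n^\top UU^\top\hat\mu$ and $x_n^\top\hat\mu$, which is the condition in the original statement.

*Remark 5.2.* The original proof uses a twice differentiable log prior. Ours does not, so it also covers elastic-net priors and Gaussian priors restricted to convex sets. Neither the likelihood nor $\tilde p$ has to be log concave.

Our proof of (3) does not use the relation $E^\top\tilde X=0$. Taking orthogonality into account gives a sharper bound.

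**Corollary 5.3.** *In Theorem 5.1, $A$ can be chosen so that also*

$$
\|\hat\mu-\bar\mu\|\le\frac{\bar\lambda_1}{\alpha}
\sqrt{\|\vec\phi'(Y,X\hat\mu)\|^2+\lambda_1^2\,\omega^2\,\|\bar U^\top\hat\mu\|^2},
$$

*where $\omega$ is half the difference between the largest and smallest entries of $\vec\phi''(Y,A)$.*

We always have $\omega\le\|\vec\phi''(Y,A)\|_\infty$. For log-concave likelihoods $\omega$ is at most half of this quantity, and for Gaussian regression it is zero.

### 5.2. Accuracy of the LR-Laplace approximation

Suppose now that the prior is Gaussian with covariance $\Sigma_\beta$. Put $\bar C=\operatorname{diag}\vec\phi''(Y,X\bar\mu)$ and $\hat C=\operatorname{diag}\vec\phi''(Y,\tilde X\hat\mu)$. The Laplace approximations to the two posteriors are $\bar p=\mathcal N(\bar\mu,\bar\Sigma)$ and $\hat p=\mathcal N(\hat\mu,\hat\Sigma)$, where

$$
\bar\Sigma^{-1}=\Sigma_\beta^{-1}-X^\top\bar CX,\qquad
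\hat\Sigma^{-1}=\Sigma_\beta^{-1}-\tilde X^\top\hat C\tilde X .
$$

We take both matrices to be positive definite, as is needed to define $\bar p$ and $\hat p$. The distance $W_2(\hat p,\bar p)$ is the infimum of $(\mathbb E\|\hat\beta-\bar\beta\|^2)^{1/2}$ over couplings of $\hat\beta\sim\hat p$ and $\bar\beta\sim\bar p$.

**Corollary 5.4.** *Under the hypotheses of Theorem 5.1 with a Gaussian prior, let $K_2$ and $K_3$ bound the absolute second and third derivatives of every $\phi(y_n,\cdot)$. Write the right side of (3) as $\bar\lambda_1c$, and set $r=K_3(\|\bar U^\top\hat\mu\|+\lambda_1c)$. Then*

$$
W_2(\hat p,\bar p)\le\bar\lambda_1\Big\{c+\|\bar\Sigma\|\,(\lambda_1^2r+2\lambda_1K_2)\sqrt{\operatorname{tr}\hat\Sigma}\Big\}. \tag{4}
$$

For comparison, the proof of Corollary 5.6 of Trippe et al. ends with the upper bound

$$
\sqrt2\,\bar\lambda_1\|\bar\Sigma\|\Big\{c\big[\|\Sigma_\beta^{-1}\|+(\lambda_1+\bar\lambda_1)^2K_2\big]
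+\big[\lambda_1^2r+(\bar\lambda_1+2\lambda_1)K_2\big]\sqrt{\operatorname{tr}\hat\Sigma}\Big\}. \tag{5}
$$

The right side of (4) is at most (5), because

$$
1\le\|\bar\Sigma\|\,\|\bar\Sigma^{-1}\|\le\|\bar\Sigma\|\big(\|\Sigma_\beta^{-1}\|+\lambda_1^2K_2\big).
$$

Thus (4) removes the factor $\sqrt2$, and it improves the first term by at least the condition number of $\bar\Sigma$.

*Remark 5.5.* The printed definition of $r$ in Trippe et al. has $\|U^\top\hat\mu\|_\infty$ where ours has $\|\bar U^\top\hat\mu\|$. This appears to be a misprint, since the vector being controlled is $X\bar U\bar U^\top\hat\mu$. Appendix B.4 shows that (5) can fail with the printed definition.

## A. Proof for conjugate Gaussian regression

### A.1. Proof of Theorem 4.1

The exact posterior satisfies $\Sigma_N^{-1}=\Sigma_\beta^{-1}+\tau X^\top X$ and $\Sigma_N^{-1}\mu_N=\tau X^\top Y$. The approximate posterior satisfies the same equations with $\tilde X$. Since $E^\top\tilde X=0$, subtraction gives

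$$
\Sigma_N^{-1}-\tilde\Sigma_N^{-1}=\tau(X^\top X-\tilde X^\top\tilde X)=\tau E^\top E,
\qquad
\Sigma_N^{-1}(\mu_N-\tilde\mu_N)=\tau E^\top(Y-E\tilde\mu_N).
$$

The matrix $\tau E^\top E$ has norm $\tau\bar\lambda_1^2$. The vector on the far right has norm at most $\tau\bar\lambda_1(\|\bar V^\top Y\|+\bar\lambda_1\|\bar U^\top\tilde\mu_N\|)$. Every eigenvalue of $\Sigma_N^{-1}$ is at least $\tau(\|\tau\Sigma_\beta\|^{-1}+\bar\lambda_{D-M}^2)$, and dividing by this number gives the bound. ∎

## B. Proofs and further results for non-conjugate models

### B.1. Proof of Theorem 5.1

Let $d=\bar\mu-\hat\mu$. There is nothing to prove if $d=0$. For $s,t\in[0,1]$, put

$$
f(t)=\log p(\hat\mu+td\mid X,Y),\qquad
\tilde f(t)=\log\tilde p(\hat\mu+td\mid X,Y),\qquad
g_s=\vec\phi'(Y,\tilde X\hat\mu+sE\hat\mu).
$$

The function $f(t)+\frac\alpha2\|d\|^2t^2$ is concave, so its slope at $0$ is at least its slope at $1$. Also, $f$ is largest at $1$ and $\tilde f$ is largest at $0$, so $f'(1)\ge0\ge\tilde f'(0)$. Therefore

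$$
\begin{aligned}
\alpha\|d\|^2&\le f'(0)-f'(1)\le(f-\tilde f)'(0)\\
&=g_1^\top Xd-g_0^\top\tilde Xd
&&\text{since the prior cancels}\\
&=g_1^\top Ed+(g_1-g_0)^\top\tilde Xd
&&\text{since }X=\tilde X+E\\
&=g_1^\top Ed+(E\hat\mu)^\top\operatorname{diag}\big(\vec\phi''(Y,A)\big)\tilde Xd
&&\text{by the mean value theorem}\\
&\le\bar\lambda_1\big(\|g_1\|+\lambda_1\|\bar U^\top\hat\mu\|\,\|\vec\phi''(Y,A)\|_\infty\big)\|d\|
&&\text{by Cauchy–Schwarz and (2).}
\end{aligned}
\tag{6}
$$

The mean value theorem is applied to the scalar function $s\mapsto g_s^\top\tilde Xd$, so $A=\tilde X\hat\mu+sE\hat\mu$ for some $s\in(0,1)$. Dividing by $\alpha\|d\|$ gives (3). ∎

The endpoint slopes above are one-sided, and their existence requires no further assumption. The prior is positive at both modes, so the concave function $f$ is finite on $[0,1]$ and has endpoint slopes in the extended reals. The difference $f-\tilde f$ involves only $\phi$ and is differentiable, so $\tilde f'(0)$ exists as well. All the slopes are finite because $0\le f'(1)\le f'(0)\le(f-\tilde f)'(0)$.

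### B.2. Proof of Corollary 5.3

Since $E^\top\tilde X=0$, the fourth line of (6) is unchanged if we subtract a multiple of $I$ from its diagonal matrix. Subtracting the midpoint of the extreme entries leaves a matrix of norm $\omega$. By (2),

$$
\alpha\|d\|^2\le\bar\lambda_1\big(\|g_1\|\,\|\bar U^\top d\|+\lambda_1\omega\|\bar U^\top\hat\mu\|\,\|U^\top d\|\big).
$$

Now apply Cauchy–Schwarz in $\mathbb R^2$, using $\|\bar U^\top d\|^2+\|U^\top d\|^2=\|d\|^2$. ∎

### B.3. Proof of Corollary 5.4

We use the standard square-root coupling of Gaussians (see, e.g., Carrillo & Vaes, 2019, Remark 3.3). The trace step is in the spirit of square-root perturbation bounds (van Hemmen & Ando, 1980) and of the strong convexity of Gaussian variational objectives (Domke, 2020).

**Coupling.** Let $S=\bar\Sigma^{1/2}$, $T=\hat\Sigma^{1/2}$ and $\Delta=S-T$. With $Z\sim\mathcal N(0,I)$, the pair $(\hat\mu+TZ,\ \bar\mu+SZ)$ couples $\hat p$ and $\bar p$. By Theorem 5.1,

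$$
W_2(\hat p,\bar p)\le\big(\|d\|^2+\|\Delta\|_F^2\big)^{1/2}\le\bar\lambda_1c+\|\Delta\|_F. \tag{7}
$$

**Error in the square roots.** Put $G=\hat\Sigma^{-1}-\bar\Sigma^{-1}=T^{-2}-S^{-2}$. Expanding both sides verifies that

$$
GT=S^{-2}\Delta+S^{-1}\Delta T^{-1}.
$$

Multiply on the left by the symmetric matrix $\Delta$ and take traces. The last term contributes $\|S^{-1/2}\Delta T^{-1/2}\|_F^2\ge0$, so

$$
\frac{\|\Delta\|_F^2}{\|\bar\Sigma\|}\le\operatorname{tr}(\Delta S^{-2}\Delta)\le\operatorname{tr}(\Delta GT)\le\|\Delta\|_F\,\|G\|\sqrt{\operatorname{tr}\hat\Sigma}. \tag{8}
$$

**Error in the precisions.** Since $X\bar\mu-\tilde X\hat\mu=E\hat\mu+Xd$, the third-derivative bound gives $\|\bar C-\hat C\|\le K_3\|E\hat\mu+Xd\|\le\bar\lambda_1r$. From

$$
G=\tilde X^\top(\bar C-\hat C)\tilde X+E^\top\bar CX+\tilde X^\top\bar CE
$$

we obtain $\|G\|\le\bar\lambda_1(\lambda_1^2r+2\lambda_1K_2)$. Substituting this into (8) and then into (7) proves (4). ∎

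### B.4. The correction in Remark 5.5 is needed

For $y\in\{-1,1\}$, take the binary likelihood $\phi(y,a)=\psi(ya)$ with $\psi(u)=\log\frac{1+\kappa\sin^3u}{2}$. Fix $\kappa\in(0,1)$ small enough that $|\psi''|\le\frac14$. The third derivative is bounded by periodicity. Near zero, $\psi'(u)=O(u^2)$ and $\psi''(u)=6\kappa u+O(u^2)$. For small $\delta>0$, let $M=1$ and

$$
X=\begin{pmatrix}1&\delta^2\\1&-\delta^2\end{pmatrix},\qquad
Y=\begin{pmatrix}1\\-1\end{pmatrix},\qquad
\beta\sim\mathcal N(\delta^{-1}e_2,\,I).
$$

Then $U=e_1$, $\lambda_1=\sqrt2$ and $\bar\lambda_1=\sqrt2\,\delta^2$, and both posteriors are $\frac12$-strongly log concave. Because $\psi'(0)=\psi''(0)=0$, we have $\hat\mu=\delta^{-1}e_2$ and $\hat\Sigma=I$.

Every $A$ allowed by the original statement has $|A_n|\le\delta$, so $c=O(1)$. Since $U^\top\hat\mu=0$, the printed $r$ is also $O(1)$. With that $r$, the bound (5) is $O(\delta^2)$.

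On the other hand, Theorem 5.1 gives $\bar\mu=\hat\mu+O(\delta^2)$. Hence $y_nx_n^\top\bar\mu=\delta+O(\delta^2)$ for both $n$, and

$$
\bar\Sigma^{-1}=I-12\kappa\delta\,e_1e_1^\top+O(\delta^2).
$$

The standard deviations of $\beta_1$ under $\bar p$ and $\hat p$ therefore differ by $6\kappa\delta+O(\delta^2)$. By the triangle inequality in $L^2$ for the centered variables, this difference is a lower bound on $W_2(\hat p,\bar p)$. So the printed bound fails for all sufficiently small $\delta$.
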